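# Global Convergence and the Optimal Penalty Measure of Simple Gradient Penalty μ-Wasserstein GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The simple gradient penalty μ-Wasserstein GAN (SGP μ-WGAN) is locally stable for a wide class of penalty measures μ. Local stability does not tell us whether training reaches the data from a distant start, or which μ gets there fastest. We address both questions for a generator and a discriminator of infinite capacity. For every fixed, smooth, positive μ, we prove that simultaneous gradient descent converges globally once the penalty weight exceeds an explicit threshold. If the data density and the initial sample density are at most $H\mu$, the Wasserstein error at normalized time $t$ is at most $17\sqrt{HC_\mu/t}$, where $C_\mu$ is the Poincaré constant of the penalty measure. The data need not satisfy any lower bound, connectedness or isoperimetric condition. A converse shows that $C_\mu$ is the correct worst-case constant for every μ, up to an absolute factor. Consequently, a penalty on interpolations between data and initial samples learns every compactly supported distribution, up to arbitrarily small instance noise, at a dimension-free rate. The generator reaches accuracy ε along a path of length $O(\log(1/\varepsilon))$. A penalty on the data or on the samples can force an exponentially long path, even for two Gaussian modes.

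## 1 Introduction

Generative adversarial networks (GANs) fit a distribution by training a generator against a discriminator [10]. The Wasserstein GAN [1] was designed to give the generator useful gradients even when the samples are far from the data. It is usually trained with a penalty on the gradient of the discriminator, so one must decide where to evaluate that penalty. Common choices are the data, the samples [16], and interpolations between the two [11, 20].

Most of the theory for this choice is local. Following the dynamic system approach of [19], local stability was proved in [16] for penalties on the data and on the samples. Kim, Park and Hwang [14] extended it to a general penalty measure μ. They identified penalizing the data or sample manifold as the essential requirement, and proposed finding the fastest penalty measure by spectral methods. A spectral analysis in function space was later carried out in [13] for the penalty on the data. There the linearized rate is limited by the Poincaré constant of the data, which is exponentially large for well-separated modes.

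The global results closest to ours assume an optimal discriminator. The original GAN loss was treated in [12], and the penalty on the current samples gives Sobolev descent [18]. When μ is uniform, training becomes the Wasserstein gradient flow of the Coulomb energy (compare [21]). This flow converges exponentially if the data density is bounded below, at a rate governed by that lower bound [4, 5]. Without a lower bound, [5] proves convergence with no rate. These rates therefore give little information for multimodal data or data near a low-dimensional set.

We show that the penalty measure can supply the connectivity that the data lack. Our contributions are the following.

- We prove global convergence of simultaneous gradient descent for a general penalty measure, with an explicit last-iterate rate. The rate depends on the data only through an upper bound on $p_d/\mu$. To our knowledge, it is new even for the Coulomb flow.
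- We prove that the worst-case speed of each penalty measure is given by its own spectral gap, up to absolute constants. This answers the question of [14] in the infinite-capacity setting.
- We show that one interpolation measure gives a dimension-free guarantee for all data of bounded support. In the worst case, its path length is within a logarithmic factor of that of any training rule. Penalizing only the data or sample manifold can be exponentially worse.

## 2 Preliminaries

We first define the two quantities attached to a penalty measure. We then write training as a dynamic system in function space.

### 2.1 Notations and Preliminaries Regarding the Penalty Measure

The sample space $\mathcal X$ is a flat torus of dimension $d$ and diameter $R$. A measure and its density are denoted by the same letter. The data distribution is $p_d$, the sample distribution at time $t$ is $p_t$, and $W_1$ is the Wasserstein distance. We write $\gamma_\sigma$ for the law of $\sigma\xi$ on $\mathcal X$, where $\xi$ is a standard Gaussian vector.

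Let μ be a smooth positive probability density. Any other finite mass can be absorbed into the penalty weight. The norm $\|\cdot\|$ is that of $L^2(\mu)$, and
$$Lf=\mu^{-1}\nabla\cdot(\mu\nabla f).$$

**Definition 1.** The Poincaré constant $C_\mu$ is the smallest number such that $\operatorname{Var}_\mu f\le C_\mu\|\nabla f\|^2$ for all smooth $f$.

The number $1/C_\mu$ is the first nonzero eigenvalue of $-L$. Hence we also have
$$\|\nabla f\|^2\le C_\mu\|Lf\|^2. \tag{1}$$

**Definition 2.** Let $\Phi=\Phi_t$ solve $-L\Phi=(p_d-p_t)/\mu$ with $\int\Phi\,d\mu=0$. The loss is $\mathcal E(t)=\|\nabla\Phi_t\|^2$.

This is the squared Sobolev discrepancy of [17]. Every Lipschitz function $f$ satisfies
$$\int f\,d(p_d-p_t)=\int\nabla f\cdot\nabla\Phi\,d\mu\le\|\nabla f\|\sqrt{\mathcal E(t)}. \tag{2}$$
In particular, $W_1(p_t,p_d)^2\le\mathcal E(t)$.

### 2.2 Problem Setting as a Dynamic System

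In the SGP μ-WGAN with penalty weight $\rho>0$, the discriminator $D(x;\psi)$ ascends and the generator $G(z;\theta)$ descends the objective
$$\mathbb E_{p_d}[D]-\mathbb E_{p_\theta}[D]-\frac\rho2\,\mathbb E_\mu\big[|\nabla_xD|^2\big].$$
Its maximum over $D$ is $\mathcal E/(2\rho)$, attained at $D=\Phi/\rho$.

We give both players infinite capacity, as in [13]. The parameter θ lists the coefficients of $G$ in an orthonormal basis of $L^2(p_{latent};\mathbb R^d)$. The parameter ψ lists the coefficients of $D$ in an orthonormal basis of $L^2(m)$, where $m$ is a smooth positive probability density. For example, a uniform $m$ corresponds to Fourier features.

Simultaneous gradient descent in continuous time $t'$ then reads
$$m\,\partial_{t'}D=p_d-p_\theta+\rho\,\nabla\cdot(\mu\nabla D),\qquad \partial_{t'}G=\nabla D\circ G.$$
We set $t=t'/\rho$ and $\tau=\rho^{-2}$, and rename $\rho D$ as $D$.

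**Definition 3.** The normalized SGP μ-WGAN dynamic system is
$$\tau m\,\partial_tD=p_d-p_t+\nabla\cdot(\mu\nabla D),\qquad \partial_tp_t+\nabla\cdot(p_t\nabla D)=0. \tag{3}$$
For $\tau>0$, the discriminator starts from $D=0$. We also allow $\tau=0$, in which case the discriminator is optimal at all times.

If the discriminator's learning rate is $k$ times the generator's, we obtain the same system with $\tau=1/(k\rho^2)$.

Continuous time can be rescaled, so we also use a cost that does not depend on the clock.

**Definition 4.** The path length of the generator is
$$\ell(t)=\int_0^t|\dot\theta|\,ds=\int_0^t\Big(\int|\nabla D_s|^2\,dp_s\Big)^{1/2}ds .$$

## 3 Toy Examples

The first example has two modes whose weights are initially wrong. It shows that penalty measures which are all locally stable in the sense of [14] can be very inefficient globally.

**Lemma 1.** *On $\mathbb R/4\mathbb Z$, let $0<\sigma\le1/20$ and*
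$$p_d=(\tfrac12\delta_0+\tfrac12\delta_1)*\gamma_\sigma,\qquad p_0=(\tfrac34\delta_0+\tfrac14\delta_1)*\gamma_\sigma .$$
*Let $\tau=0$. Let the penalty measure be $p_d$, the current sample distribution $p_t$, or the midpoint measure $\mu_{mid}=(\frac38\delta_0+\frac12\delta_{1/2}+\frac18\delta_1)*\gamma_\sigma$. Then $W_1(p_t,p_d)\le1/32$ implies*
$$\ell(t)\ge\frac1{256}\exp\Big(\frac1{256\sigma^2}\Big).$$

For the two fixed measures, the proof also covers every τ allowed by Assumption 3 below.

In the second example, the generator misses a mode of weight ε. It shows that no uniform bound on the loss can decay faster than $1/t$.

**Lemma 2.** *On $\mathbb R/10\mathbb Z$, let $0<\varepsilon<1$ and*
$$p_0(x)=(1-|x|)_+,\qquad p_d=(1-\varepsilon)p_0+\varepsilon\,p_0(\cdot-5).$$
*Let μ be proportional to a smooth even function that is nonincreasing on $[0,5]$, equals $1$ on $[0,2]$, and equals ε on $[3,5]$. Then $p_0,p_d\le10\mu$ and $C_\mu\le13$. For $\tau=0$ and $t=1/(5\varepsilon)$, both $\mathcal E(t)$ and $W_1(p_t,p_d)$ are at least $2/(5t)$.*

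## 4 Main Convergence Theorem

Section 4.1 lists the assumptions. Section 4.2 states the convergence theorem and its converse and outlines the argument. The full proofs are in the appendices.

### 4.1 Assumptions

**Assumption 1.** The densities μ and $m$ are smooth and positive, and they do not change during training.

Any singular penalty measure becomes smooth and positive after arbitrarily small Gaussian noise is added. The rate below involves neither derivatives of μ nor a lower bound on μ.

**Assumption 2.** The densities $p_0$ and $p_d$ are Lipschitz, and $H\ge1$ is a number such that $p_0\le H\mu$ and $p_d\le H\mu$.

Such an $H$ always exists. Both densities may vanish on open sets, and their supports may be disconnected and disjoint.

The last assumption asks for a sufficiently large penalty weight. Put $r=m/\mu$ and $\bar r=\|r\|_\infty+R\|\nabla r\|_\infty$. Let $S_s$ be the diffusion semigroup generated by $r^{-1}L$, and set
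$$\Gamma=\int_0^\infty\sup_{\|F\|_\infty\le1}\|\nabla S_s(F/r)\|_\infty\,ds .$$
This number is finite by (5) below.

**Assumption 3.** $0\le\tau\le\tau_0:=\big[16H\bar r\,\Gamma(\Gamma+R)\big]^{-1}$.

The threshold depends only on μ, $m$ and $H$. It does not depend on the target accuracy or on the training time.

**Lemma 3.** *Under Assumptions 1–3, system (3) has a unique global solution with $p_t(x)$ locally Lipschitz in $(t,x)$. For $\tau=0$, $D$ is unique up to an additive constant. The solution satisfies $p_t\le2H\mu$ for all $t$. Moreover, $C_\mu\le R\Gamma$.*

### 4.2 Main Convergence Theorem

**Theorem 1.** *Under Assumptions 1–3, for every $t>0$,*
$$W_1(p_t,p_d)\le\sqrt{\mathcal E(t)}\le17\sqrt{\frac{HC_\mu}{t}} .$$
*For every $t\ge1$,*
$$\ell(t)\le\sqrt{HC_\mu}\,\big(2+17\lceil\log_2t\rceil\big).$$

For the uniform measure on the unit torus and $\tau=0$, this gives $\|p_t-p_d\|_{\dot H^{-1}}\le3\sqrt{H/t}$. Thus the Coulomb flow has a rate without a lower bound on either density.

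The proof has three steps. First, the loss plus the optimality gap of the discriminator is a Lyapunov function $V$, as is common in minimax optimization [24]. Its decrease controls $\int|\nabla D|^2dp_t$. This alone gives no rate, because the loss $\int|\nabla\Phi|^2d\mu$ may be concentrated where there are no samples.

The second step handles this empty region and is the main new argument. We mark the region by $\beta=\delta/(\delta+p_t/\mu)$, where $\delta>0$ is a parameter. The measure $\beta\mu$ is carried by the same field $\nabla D$ as the samples, so it also climbs the potential Φ. It is created at rate $O(\delta)$ and absorbed by the data. A bounded potential cannot be climbed indefinitely, and this limits the time integral of $\int\beta|\nabla\Phi|^2d\mu$. With $K=HC_\mu$, we obtain
$$T\,V(2T)\le7K+8\sqrt{K\,T\,V(T)} . \tag{4}$$
Third, iterating (4) over dyadic times gives $V(t)\le289K/t$.

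The second step uses renormalization of the continuity equation [7] and a cross term in the spirit of hypocoercivity [8]. Its nearest precedent is the hole-filling argument of [5], where a lower bound on $p_d$ forces the empty region to shrink. Here the empty region need not shrink.

The constant in Theorem 1 is correct for every penalty measure.

**Theorem 2.** *For every μ satisfying Assumption 1, there are $p_0$, $p_d$ and $H$ satisfying Assumption 2 such that, for $\tau=0$ and $t=1/20$,*
$$\mathcal E(t)\ge\frac{HC_\mu}{8000\,t}.$$
*Consequently, taking the supremum over all admissible $p_0,p_d,H,\tau$ and all $t>0$,*
$$\frac{C_\mu}{8000}\le\sup\frac{t\,\mathcal E(t)}{H}\le289\,C_\mu .$$

## 5 Performance of the Interpolation Measure

Theorems 1 and 2 suggest choosing a μ that dominates the data and the initial samples and has a small Poincaré constant. This is possible for all data of bounded support.

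Let $\nu_d$ and $\nu_0$ be arbitrary probability measures on a Euclidean ball of diameter $1$. They may be discrete or supported on low-dimensional sets. The ball embeds isometrically in $\mathcal X=(\mathbb R/2\mathbb Z)^d$. For a noise level $0<\sigma\le1$, put $p_d=\nu_d*\gamma_\sigma$ and $p_0=\nu_0*\gamma_\sigma$. Define $\mu_{int}$ as the law of
$$\hat x=\alpha x_d+(1-\alpha)x_0+\sigma\xi,\qquad x_d\sim\nu_d,\quad x_0\sim\nu_0,\quad \alpha\sim\tfrac13\big(\delta_0+\delta_1+U(0,1)\big),$$
where all variables are independent.

This is the sampling rule of [11], with extra weight on the endpoints and with samples taken from the initial generator. If $\nu_0=\delta_{\mathcal A}$, it is an anchor measure of the kind tested in [14], with segments running from the anchor $\mathcal A$ to the data.

**Theorem 3.** *Let $\mu=\mu_{int}$.*

*(a) Assumption 2 holds with $H=3$, and $C_\mu\le13$. Hence, for $\tau\le\tau_0$ and $t\ge1$,*
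$$W_1(p_t,\nu_d)\le\frac{107}{\sqrt t}+\sigma\sqrt d,\qquad \ell(t)\le13+107\lceil\log_2t\rceil .$$

*(b) If $m=\mu$, Assumption 3 holds for every $\rho\ge Cd^{5/2}\sigma^{-6}$, where $C$ is an absolute constant.*

*(c) Every penalty measure $\mu'$ satisfying Assumptions 1 and 2 with a constant $H'$ has $H'C_{\mu'}\ge\frac12W_1(p_0,p_d)^2$. Every generator path that starts at $p_0$ and ends within ε of $p_d$ in $W_1$ has length at least $W_1(p_0,p_d)-\varepsilon$.*

Suppose the initial error is comparable to the diameter of the ball. By (c), $\mu_{int}$ then minimizes $HC_\mu$ up to a constant factor, and its path length is optimal up to a factor $O(\log(1/\varepsilon))$.

Now take $\sigma=\varepsilon/(2\sqrt d)$ and the smallest weight allowed in (b). Simultaneous gradient descent with equal learning rates then reaches $W_1(p_t,\nu_d)\le\varepsilon$ by the original time $t'=O(d^{11/2}\varepsilon^{-8})$, whatever the data. We have not optimized these exponents.

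**Table 1.** Path length needed to reach $W_1(p_t,p_d)\le1/32$ in the example of Lemma 1.

| Penalty measure | Path length |
|---|---|
| $p_d$ | $e^{\Omega(1/\sigma^2)}$ |
| $p_t$ | $e^{\Omega(1/\sigma^2)}$ |
| $\mu_{mid}$ | $e^{\Omega(1/\sigma^2)}$ |
| $\mu_{int}$ | $O(1)$, uniformly in σ |

The last row follows from Theorem 1, since the bounds $H=3$ and $C_\mu\le13$ do not depend on the side length of the torus.

## 6 Conclusion

We proved that the SGP μ-WGAN converges globally in function space, and that its worst-case speed is set by the spectral gap of the penalty measure. Covering the data manifold suffices for local stability. Efficient global training also requires the penalty measure to connect the modes, and interpolation does so for every distribution of bounded support.

The results concern continuous time, infinite capacity, a fixed penalty measure, and a penalty weight above a threshold. Small weights, finite networks, and interpolation with the current generator remain open. The exponent is sharp for the loss. For $W_1$, Theorem 1 and Lemma 2 place the best uniform exponent between $1/2$ and $1$.

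## References

[1] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] J. T. Beale, T. Kato, A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Comm. Math. Phys.* 94, 1984.

[4] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.

[5] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[6] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1, 1991.

[7] R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.

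[8] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.

[9] A. Friedman. *Partial Differential Equations of Parabolic Type.* Prentice-Hall, 1964.

[10] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[11] I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, A. Courville. Improved training of Wasserstein GANs. NeurIPS, 2017.

[12] Y.-J. Huang, Y. Zhang. GANs as gradient flows that converge. arXiv:2205.02910.

[13] V. Khrulkov, A. Babenko, I. Oseledets. Functional space analysis of local GAN convergence. ICML, 2021.

[14] C. Kim, S. Park, H. J. Hwang. Local stability and performance of simple gradient penalty μ-Wasserstein GAN. arXiv:1810.02528.

[15] V. Maz'ya. *Sobolev Spaces.* Springer, 1985.

[16] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

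[17] Y. Mroueh, C.-L. Li, T. Sercu, A. Raj, Y. Cheng. Sobolev GAN. ICLR, 2018.

[18] Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS, 2019.

[19] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.

[20] H. Thanh-Tung, T. Tran, S. Venkatesh. Improving generalization and stability of generative adversarial networks. ICLR, 2019.

[21] T. Unterthiner et al. Coulomb GANs: provably optimal Nash equilibria via potential fields. ICLR, 2018.

[22] V. A. Vaigant, A. V. Kazhikhov. Global solutions to the potential flow equations for a compressible viscous fluid at small Reynolds numbers. *Differential Equations* 30, 1994.

[23] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

[24] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

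## Appendix A: Proofs for the Toy Examples

**Proof of Lemma 1.** For $\mu=p_d$ and $\mu=\mu_{mid}$, Assumption 2 holds with $H=4$, so Lemma 3 gives $p_t\le8\mu$. For $\mu=p_t$, system (3) reduces to $\partial_tp_t=p_d-p_t$, so $p_t\le\frac32p_d$.

Let $\chi(x)=\min\{1,(4|x|-\frac12)_+\}$ and $\delta=2e^{-1/(128\sigma^2)}$. Then $\Pr(|\sigma\xi|\ge1/8)\le\delta\le1/8$. The derivative $\chi'$ is bounded by $4$, and its support has distance at least $1/8$ from $\{0,\frac12,1\}$. In all three cases, therefore, $\int\chi'^2dp_s\le128\delta$. By the continuity equation and Cauchy–Schwarz,
$$\int\chi\,d(p_t-p_0)=\int_0^t\!\!\int\chi'D_s'\,dp_s\,ds\le\sqrt{128\delta}\;\ell(t).$$

On the other hand, $\int\chi\,d(p_d-p_0)\ge\frac14(1-2\delta)\ge\frac3{16}$. If $W_1(p_t,p_d)\le\frac1{32}$, then $\int\chi\,d(p_d-p_t)\le\frac18$. Thus $\sqrt{128\delta}\,\ell(t)\ge\frac1{16}$, which is the claim. ∎

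**Proof of Lemma 2.** The normalizing constant $Z$ of μ lies in $[4,10]$, so $p_0,p_d\le10\mu$. For $x\in[0,5]$, monotonicity of μ gives
$$(f(x)-f(0))^2\mu(x)\le x\int_0^5f'^2\,d\mu .$$
The same holds on $[-5,0]$. Integrating in $x$ gives $C_\mu\le25/2$.

By uniqueness the solution is even, so $\mu(x)D'(x)=\int_0^x(p_t-p_d)$. Let $x(t)$ be the trajectory starting at $1$. Then $p_t$ is supported in $[-x(t),x(t)]$. As long as $1\le x(t)\le4$, we have $\mu D'=\varepsilon/2$ on $[x(t),4]$.

On $[1,2]$, the point $x(t)$ therefore moves at speed $\varepsilon Z/2\le5\varepsilon$. Hence $x(t)\le2$ at $t=1/(5\varepsilon)$. At this time,
$$\mathcal E(t)\ge2\int_3^4\frac{(\varepsilon/2)^2}{\varepsilon/Z}\,dx\ge2\varepsilon=\frac2{5t}.$$
The missing mode has mass ε and lies at distance at least $2$ from the support of $p_t$. So $W_1(p_t,p_d)\ge2\varepsilon$ as well. ∎

## Appendix B: Proof of the Lemma Related to Assumption 3

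From now on, $g=p_t/\mu$ and $h=p_d/\mu$. System (3) becomes
$$\tau r\,\partial_tD=h-g+LD,\qquad \partial_tg+\nabla D\cdot\nabla g=-g\,LD .$$
In this appendix, constants may depend on $\mu$, $m$, $h$, $H$ and τ.

**Step 1: the discriminator equation.** The operator $r^{-1}L$ is uniformly elliptic with smooth coefficients, and it is symmetric in $L^2(m)$. The Gaussian bounds on derivatives of its heat kernel [9], the identity $S_s1=1$, and the spectral gap give the standard estimates
$$\begin{aligned}\|\nabla S_sF\|_\infty&\le Ce^{-cs}s^{-1/2}\|F\|_\infty,\\ \|\nabla^2S_sF\|_\infty&\le Ce^{-cs}\min\{s^{-1}\|F\|_\infty,\ s^{-1/2}\operatorname{Lip}F\}.\end{aligned} \tag{5}$$

Let $g\le3H$ be a continuous path of probability densities relative to μ that is uniformly Lipschitz in $x$. The discriminator equation is solved by
$$D_t=\int_0^{t/\tau}S_s\big[(h-g_{t-\tau s})/r\big]\,ds, \tag{6}$$
where $t/\tau=\infty$ if $\tau=0$. This function has zero $m$-mean and continuous second derivatives in $x$. It is $C^1$ in $t$ if $\tau>0$. Moreover,
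$$\|\nabla D_t\|_\infty\le\Gamma\sup_{s\le t}\|h-g_s\|_\infty,\qquad \|D_t\|_\infty\le R\|\nabla D_t\|_\infty. \tag{7}$$
Put $N_t=e+\sup_{s\le t}\operatorname{Lip}g_s$. Splitting the integral (6) at $s=N_t^{-2}$ and using (5) gives
$$\|\nabla^2D_t\|_\infty\le C\log N_t. \tag{8}$$

Now let $F$ be an eigenfunction of $-L$ with eigenvalue $1/C_\mu$ and $\|F\|_\infty=1$. The function $\int_0^\infty S_s(F/r)\,ds$ equals $C_\mu F$ up to a constant, so $C_\mu\|\nabla F\|_\infty\le\Gamma$. Since $F$ vanishes somewhere, $\|\nabla F\|_\infty\ge1/R$. This proves $C_\mu\le R\Gamma$.

**Step 2: local existence and uniqueness.** Given $g$, define $D$ by (6). Let $X_t$ be the flow of $\nabla D$, and let $\tilde g\mu$ be the image of $p_0$ under $X_t$. Along trajectories, $\frac d{dt}\tilde g=-\tilde g\,LD$.

We use a change of variable familiar from viscous compressible flow [22]. Since $LD=\tau r\,\partial_tD-h+g$, the function $u=\tilde g\,e^{\tau rD}$ satisfies
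$$\frac d{dt}u(t,X_t)=(uw)(t,X_t),\qquad w=h-g+\tau\nabla(rD)\cdot\nabla D . \tag{9}$$
Solutions of (3) are exactly the fixed points of $g\mapsto\tilde g$.

Suppose a solution with $g\le2H$ is known on $[0,T_0]$, where $T_0\ge0$. Consider its continuous extensions to $[0,T_0+\eta]$ by probability densities with $g\le3H$ and $\operatorname{Lip}g\le N$. They form a complete metric space in the supremum norm.

On this space, $D$ and $\nabla D$ are bounded independently of $N$, while $\nabla^2D$ and $\operatorname{Lip}w$ are bounded in terms of $N$. For small η we therefore have $\tilde g\le3H$ and, by (9), $\operatorname{Lip}u_t\le2\operatorname{Lip}u_{T_0}+1$ on $[T_0,T_0+\eta]$. Also $\operatorname{Lip}\tilde g\le C(1+\operatorname{Lip}u)$ with $C$ independent of $N$. Choosing first $N$ large and then η small makes the space invariant.

Let two inputs differ by δ in the supremum norm. By (7), the corresponding $\nabla D$ and $w$ differ by $O(\delta)$. The flows from time $T_0$, their inverses, and the functions $u$ then differ by $O(\eta\delta)$. The functions $\tau D$ also differ by $O(\eta\delta)$, by (6) and because $S_s$ contracts the supremum norm.

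So the map is a contraction for small η. The admissible η depends only on the Lipschitz bound of $g$ on $[0,T_0]$.

**Step 3: the density bound.** As long as $g\le2H$, (7) and Assumption 3 give
$$|\tau rD|\le2\tau\bar rH\Gamma R\le\tfrac18,\qquad \tau|\nabla(rD)\cdot\nabla D|\le4\tau\bar rH^2\Gamma^2\le\tfrac H4 .$$
By (9), $\dot u\le u\big(\frac54H-e^{-1/8}u\big)$ along trajectories. Initially $u\le H$, so $u\le\frac54e^{1/8}H$. It follows that $g\le\frac54e^{1/4}H<2H$. By continuity, $g\le2H$ for as long as the solution exists.

**Step 4: global existence.** We use a logarithmic estimate as in [3]. Put $\Lambda(t)=e+\sup_{s\le t}\operatorname{Lip}u_s$. From (7)–(9) and Step 3,
$$\Lambda(t)\le\Lambda(0)+\int_0^t\big(\|\nabla^2D\|_\infty\operatorname{Lip}u+\operatorname{Lip}(uw)\big)\,ds\le\Lambda(0)+C\int_0^t\Lambda\log\Lambda\,ds .$$
Thus Λ stays bounded on bounded intervals, and Step 2 continues the solution for all time. The equation for $g$ shows that it is also locally Lipschitz in $t$. ∎

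## Appendix C: Proof of the Main Convergence Theorem

All spatial integrals in this appendix are taken with respect to μ. Set
$$K=HC_\mu,\qquad \Psi=\Phi-D,\qquad a^2=\int g|\nabla D|^2,\qquad b=\|L\Psi\| .$$
Note that $C_\mu\le K$, and that
$$L\Phi=g-h,\qquad \tau r\,\partial_tD=-L\Psi .$$
For $\tau=0$, we have $\nabla\Psi=0$ and $b=0$, and the terms containing $L\Psi$ below are absent.

The regularity from Appendix B justifies the following computations for almost every $t$. Differentiating $L\Phi=g-h$ and using the continuity equation gives, for every $f\in H^1$,
$$\int\nabla\partial_t\Phi\cdot\nabla f=-\int g\,\nabla D\cdot\nabla f . \tag{10}$$
Taking $f=\partial_t\Phi$ and using $g\le2H$ yields
$$\|\nabla\partial_t\Phi\|\le\sqrt{2H}\,a. \tag{11}$$

**Step 1: the Lyapunov function.** Let $V=\mathcal E+\|\nabla\Psi\|^2$. By (10) and the identity $\Phi+\Psi=D+2\Psi$,
$$\dot V=-2a^2-4\int g\,\nabla D\cdot\nabla\Psi-\frac2\tau\int\frac{(L\Psi)^2}{r}.$$
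By (1), the middle term is at most
$$a^2+4\int g|\nabla\Psi|^2\le a^2+8Kb^2 .$$
Assumption 3 and $C_\mu\le R\Gamma$ give $1/(\tau r)\ge16K$. Therefore
$$\dot V\le-I,\qquad I:=a^2+24Kb^2 . \tag{12}$$

Initially $|g-h|\le H$ and $\int|g-h|\le2$. So (1) gives
$$\mathcal E(0)\le C_\mu\|g_0-h\|^2\le2K. \tag{13}$$
Since $V(0)\le2\mathcal E(0)$, at all times
$$\mathcal E\le V\le4K,\qquad \|\Phi\|\le\sqrt{C_\mu\mathcal E}\le2K,\qquad \|\Phi-K\|\le3K . \tag{14}$$

**Step 2: the empty region.** Fix $\delta>0$ and define
$$\beta=\frac\delta{\delta+g},\qquad \zeta=\beta-g\,\frac{d\beta}{dg}=\frac{\delta(\delta+2g)}{(\delta+g)^2}.$$
These functions satisfy
$$0\le\beta\le1,\qquad 0\le\zeta\le1,\qquad g\zeta\le2\delta,\qquad (1-\beta)^2\le\frac g{4\delta}. \tag{15}$$
By the chain rule,
$$\partial_t\beta+\mu^{-1}\nabla\cdot(\mu\beta\nabla D)=\zeta\,LD=\zeta\,(g-h-L\Psi).$$

Consider the functional
$$Y=\int\beta\,(\Phi-K).$$
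Since Φ has mean zero, $|\int\beta\Phi|=|\int(\beta-\frac12)\Phi|\le K$. Hence
$$-2K\le Y\le K. \tag{16}$$
Its derivative is
$$\dot Y=\int\beta\,\nabla D\cdot\nabla\Phi+\int\zeta g(\Phi-K)-\int\zeta h(\Phi-K)-\int\zeta\,L\Psi\,(\Phi-K)+\int\beta\,\partial_t\Phi .$$
We bound the five terms from below in order.

(i) By (1) and (14), $\|\nabla\Psi\|\,\|\nabla\Phi\|\le2Kb$. By (15) and Young's inequality,
$$\int\beta\,\nabla D\cdot\nabla\Phi=\mathcal E-\int\nabla\Psi\cdot\nabla\Phi-\int(1-\beta)\nabla D\cdot\nabla\Phi\ \ge\ \frac34\mathcal E-2Kb-\frac{a^2}{4\delta}.$$

(ii) By (14) and (15), the second term is at least $-6\delta K$.

(iii) We have $0\le\zeta h\le H$ and $(x-K)_+\le x^2/(4K)$ for all real $x$. Therefore
$$-\int\zeta h(\Phi-K)\ge-\frac{H}{4K}\|\Phi\|^2\ge-\frac{HC_\mu}{4K}\,\mathcal E=-\frac14\mathcal E .$$
This estimate is the reason for the shift by $K$ in the definition of $Y$.

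(iv) By (14), the fourth term is at least $-3Kb$.

(v) The function $\partial_t\Phi$ has mean zero. By the Poincaré inequality and (11),
$$\int\beta\,\partial_t\Phi=\int(\beta-\tfrac12)\,\partial_t\Phi\ge-\tfrac12\sqrt{2HC_\mu}\;a\ge-\sqrt K\,a .$$

Cauchy–Schwarz gives
$$\sqrt Ka+5Kb\le\sqrt{1+\tfrac{25}{24}}\,\sqrt{KI}\le\tfrac32\sqrt{KI}.$$
Adding (i)–(v), we conclude that
$$\frac12\mathcal E\le\dot Y+\frac I{4\delta}+6\delta K+\frac32\sqrt{KI}. \tag{17}$$

**Step 3: dyadic iteration.** Fix $T>0$. By (12), $\int_T^{2T}I\,dt\le V(T)$. Integrating (17) over $[T,2T]$ and using (16) gives
$$\frac12\int_T^{2T}\mathcal E\,dt\le3K+\frac{V(T)}{4\delta}+6\delta KT+\frac32\sqrt{KTV(T)} .$$
The infimum over δ of the two middle terms is $\sqrt{6KTV(T)}$, and $\sqrt6+\frac32<4$. So
$$\int_T^{2T}\mathcal E\,dt\le6K+8\sqrt{KTV(T)} .$$
In addition, $\int_T^{2T}\|\nabla\Psi\|^2dt\le\int_T^{2T}Kb^2\,dt\le V(T)/24\le K$. Since $V$ is nonincreasing, these two bounds prove (4).

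Put $y(T)=TV(T)/K$. Then (4) reads
$$y(2T)\le14+16\sqrt{y(T)}.$$
For $T\le1$, (14) gives $y(T)\le4$. If $y(T)\le289$, then $y(2T)\le286$. By induction, $y(t)\le289$ for all $t>0$. Together with (2), this is the first assertion.

For the path length, (12) and Cauchy–Schwarz give
$$\int_0^1a\,dt\le\sqrt{V(0)}\le2\sqrt K,\qquad \int_T^{2T}a\,dt\le\sqrt{TV(T)}\le17\sqrt K .$$
Summing over dyadic intervals gives the second assertion. ∎

## Appendix D: Proof of the Converse Theorem

We first find a set that is hard to reach, using the truncation method of Maz'ya [15]. Let $f$ be the positive part of an eigenfunction of $-L$ with eigenvalue $1/C_\mu$. Choose the sign of the eigenfunction so that $\mu(f>0)\le\frac12$. Testing the eigenvalue equation against $f$ gives $C_\mu\|\nabla f\|^2=\|f\|^2>0$.

For $k\in\mathbb Z$, set
$$\chi_k=\min\{1,(2^{-k}f-1)_+\},\qquad B_k=\{f>2^{k+1}\}.$$
Then $\sum_k4^k\|\nabla\chi_k\|^2=\|\nabla f\|^2$, and $\sum_k4^k\mathbf 1_{B_k}\ge f^2/12$ pointwise. Hence, for some $k$, the set $B=B_k$ and the function $\chi=\chi_k$ satisfy
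$$\mu(B)>0,\qquad \|\nabla\chi\|^2\le12\,\mu(B)/C_\mu .$$

Since $B$ is open, there is a Lipschitz function $h\ge0$ that vanishes outside $B$, has $\int h\,d\mu=1$, and satisfies $H:=\max h\le2/\mu(B)$. Take $p_d=h\mu$, $p_0=\mu$ and $\tau=0$, and put $K=HC_\mu$. By the choice of χ, (1) and (12),
$$\|\nabla\chi\|^2\le\frac{24}K,\qquad \mathcal E(s)\le\mathcal E(0)\le C_\mu\|h-1\|^2\le K .$$

Follow a trajectory $X_s(x)$ until it first enters $B$. Before that time, $\frac d{ds}g=-g^2$ along it, so $g\le1$. At that time χ takes its maximum value $1$. Thus, for almost every $x$,
$$\chi(X_t(x))\le\chi(x)+\int_0^t\big(\mathbf 1_{\{g\le1\}}|\nabla\chi|\,|\nabla D|\big)(s,X_s(x))\,ds .$$
Integrating against $p_0$ gives
$$\int\chi\,dp_t\le\frac12+\int_0^t\!\!\int_{\{g\le1\}}g\,|\nabla\chi|\,|\nabla D|\,d\mu\,ds\le\frac12+\sqrt{24}\;t .$$

At $t=1/20$ the right side is less than $3/4$, whereas $\int\chi\,dp_d=1$. By (2), $\frac1{16}\le\frac{24}K\mathcal E(t)$. Therefore $t\,\mathcal E(t)\ge K/7680$. The upper bound on the supremum is Theorem 1. ∎

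## Appendix E: Proof of the Theorem on the Interpolation Measure

**(a)** The events $\alpha=0$ and $\alpha=1$ give $\mu_{int}\ge\frac13(p_0+p_d)$. So $H=3$ is admissible.

We bound the Poincaré constant by a path argument, as in [6]. Let $z_s=sx_d+(1-s)x_0$. For a smooth function $f$, set
$$J(x_0,x_d)^2=\int_0^1|\nabla f(z_s)|^2\,ds .$$
Each segment has length at most $1$, so the oscillation of $f$ on it is at most $J(x_0,x_d)$. Also $\mathbb EJ^2\le3\,\mathbb E|\nabla f(z_\alpha)|^2$.

Let $x_d'$ be an independent copy of $x_d$. Passing from $z_\alpha$ to $x_d'$ through $x_0$ gives
$$\operatorname{Var}f(z_\alpha)\le\mathbb E\big(f(z_\alpha)-f(x_d')\big)^2\le\mathbb E\big(J(x_0,x_d)+J(x_0,x_d')\big)^2\le12\,\mathbb E|\nabla f(z_\alpha)|^2 .$$
Tensorization of the variance and the Gaussian Poincaré inequality now give $C_\mu\le12+\sigma^2\le13$.

Part (a) follows from Theorem 1, since $17\sqrt{39}<107$, $2\sqrt{39}<13$ and $W_1(p_d,\nu_d)\le\sigma\sqrt d$.

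**(b)** Here $r=1$, $R=\sqrt d$ and $S_s=e^{sL}$. The letter $C$ denotes absolute constants. For $x\in[-1,1]$ and $\sigma\le1$,
$$\frac{\sum_{k\in\mathbb Z}(x+2k)^2e^{-(x+2k)^2/2\sigma^2}}{\sum_{k\in\mathbb Z}e^{-(x+2k)^2/2\sigma^2}}\le\sum_{k\in\mathbb Z}(x+2k)^2e^{-((x+2k)^2-x^2)/2}\le C .$$
Summing over coordinates gives $\nabla^2\gamma_\sigma\preceq\kappa\,\gamma_\sigma\,\mathrm{Id}$ with $\kappa=Cd\sigma^{-4}\ge1$. This inequality is preserved under convolution with a probability measure. Hence
$$\nabla^2\log\mu\preceq\nabla^2\mu/\mu\preceq\kappa\,\mathrm{Id}.$$

Under this curvature bound, the local reverse Poincaré inequality and Wang's Harnack inequality ([23]; [2, Theorems 4.7.2 and 5.6.1]) state that
$$|\nabla S_sF|^2\le\kappa_s\,S_s(F^2),\qquad (S_sF(x))^2\le S_s(F^2)(y)\,e^{\kappa_s\operatorname{dist}(x,y)^2},$$
where $\kappa_s=\kappa/(1-e^{-2\kappa s})\le\kappa+1/(2s)$. Integrating the second inequality in $y$ against μ gives $\|S_1F\|_\infty\le e^{\kappa d}\|F\|$.

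Let $\|F\|_\infty\le1$. The first inequality gives $\|\nabla S_sF\|_\infty\le\sqrt{\kappa_s}$ for all $s$. For $s\ge2$, subtract the mean of $F$ and write $S_s=S_1S_1S_{s-2}$. Since $C_\mu\le13$,
$$\|\nabla S_sF\|_\infty\le\sqrt{2\kappa}\;e^{\kappa d-(s-2)/13}.$$
Splitting the integral that defines Γ at $s=2+13\kappa d$ yields
$$\Gamma\le C\kappa^{3/2}d\le Cd^{5/2}\sigma^{-6}.$$
Assumption 3 reads $\rho^2\ge48\,\Gamma(\Gamma+\sqrt d)$, and (b) follows.

**(c)** The first claim follows from (2) and (13) applied to $\mu'$. For the second, generators with parameters θ and $\theta'$ satisfy
$$W_1(p_\theta,p_{\theta'})\le\mathbb E\,|G(z;\theta)-G(z;\theta')|\le|\theta-\theta'| .$$
The triangle inequality completes the proof. ∎
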